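# Adding Atoms to Attain FO-Rewritability in $\mathcal{EL}$: Undecidability for Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query that has no first-order (FO) rewriting sometimes acquires one when atoms are added to the actual query. We ask whether one can decide if such an extension exists when the ontology is formulated in $\mathcal{EL}$. For conjunctive queries, the answer is negative. This holds even if we start from an atomic query, admit all symbols in the data, and require extensions to be rooted or tree-quantified. For extensions that are directed trees, the answer depends on the data signature. The problem is then in 2ExpTime when all symbols are admitted, and undecidable as soon as a single concept name may be excluded.

## 1 Introduction

Query rewriting makes it possible to answer an ontology-mediated query (OMQ) with a conventional SQL database system. For ontologies in the description logic $\mathcal{EL}$, a rewriting into first-order logic (FO) need not exist, but its existence is well understood. It is ExpTime-complete to decide, both for atomic queries (AQs) [4] and for conjunctive queries (CQs) [3]. There are also practical algorithms that compute rewritings [6,7].

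The step from AQs to CQs is complicated by an effect that Hansen and Lutz [6] illustrate with the ontology
$$\{\exists r.A\sqsubseteq A,\ \ \exists s.\top\sqsubseteq A\}.$$
The query $A(x)$ is not FO-rewritable, but its extension $\exists y\,(A(x)\wedge s(x,y))$ is. In their medical example, a query for genetic risk patients becomes FO-rewritable when a diagnosis is added to it. This suggests a service for users whose query cannot be rewritten: propose a more specific query that can, or report that there is none.

The aim of this paper is to determine whether such a service can be implemented. The obvious idea is to add atoms that make the offending atoms redundant. The new atoms can cause trouble of their own, however, and may in turn need support from further atoms. We show that this process can simulate arbitrary computations.

We consider the query classes from [6]: tree CQs (tCQs), tree-quantified CQs (tqCQs), rooted CQs (rCQs), and unrestricted CQs. Our results on the existence of an FO-rewritable extension are as follows.

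| Extensions from | All symbols admitted in the data | Data signature part of the input |
|---|---|---|
| tCQ | in 2ExpTime (Theorem 3) | undecidable (Theorem 2) |
| tqCQ, rCQ, CQ | undecidable (Theorem 1) | undecidable (Theorem 1) |

All undecidability results hold when the initial query is an AQ and the ontology uses two role names. The border of decidability is sharp. The extensions needed for Theorem 1 are trees with one additional atom $r(x,x)$, and the signatures needed for Theorem 2 lack only one concept name. Proofs are given in the appendix.

**Related Work.** Rewritability of a given $\mathcal{EL}$-based OMQ is studied in [3,4,6,7], and Lutz and Sabellek [8] classify these OMQs completely by data complexity and rewritability. Whether *all* queries are FO-rewritable under an ontology is studied in [10]. The effect of additional atoms is observed in [3,6], but we are not aware of work on the existence of rewritable extensions.

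The closest undecidability result is due to Botoeva et al. [5] and concerns the existence of a CQ that separates two $\mathcal{ALC}$ knowledge bases. We borrow their ideas of comparing shifted matches of one query and of using a loop to permit shifts of a rooted query. Their construction relies on disjunction, which $\mathcal{EL}$ lacks. Using a reachability condition to tie rewritability to containment is familiar from [3,4], and simulating a choice by a symbol outside the data signature is familiar from [1]. Our decision procedure computes tuples of types in the style of [9].

## 2 Preliminaries

*$\mathcal{EL}$-concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$. We write $\exists r^j.C$ for $j$ nested restrictions. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. An *ABox* is a finite set of assertions $A(a)$ and $r(a,b)$. It is a *$\Sigma$-ABox* if it uses only symbols from the signature $\Sigma$, and $\Sigma_{\mathsf{full}}$ is the signature of all symbols. When we drop assertions from an ABox, we keep its individuals.

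All CQs in this paper have a single answer variable $x$. We view them as sets of atoms and as ABoxes. A *tCQ* is a CQ that is a directed tree with root $x$ and without multi-edges, and we identify tCQs with $\mathcal{EL}$-concepts. A *tqCQ* is a tCQ with possibly some additional atoms $r(x,x)$. An *rCQ* is a connected CQ. These are the unary cases of the classes in [6].

An *OMQ* is a triple $(\mathcal T,\Sigma,q)$. We write $\mathcal A,\mathcal T\models q(a)$ if $q(a)$ holds in all models of $\mathcal A$ and $\mathcal T$. The OMQ is *FO-rewritable* if there is an FO formula $\varphi(x)$ such that, on all $\Sigma$-ABoxes, $\mathcal A,\mathcal T\models q(a)$ iff $\mathcal A\models\varphi(a)$. It is *empty* if it has no answer on any $\Sigma$-ABox.

The *canonical model* of $\mathcal A$ and $\mathcal T$ is obtained by the chase. Each CI is applied once at every element that satisfies its left-hand side, attaching a fresh copy of its right-hand side. We have $\mathcal A,\mathcal T\models q(a)$ iff there is a homomorphism from $q$ to this model that takes $x$ to $a$.

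FO-rewritability coincides with rewritability into a union of CQs [2,4]. We use this result in the following form.

**Lemma 1.** *$(\mathcal T,\Sigma,q)$ is FO-rewritable iff there is a $k$ such that, for all $\Sigma$-ABoxes $\mathcal A$, $\mathcal A,\mathcal T\models q(a)$ implies $\mathcal A',\mathcal T\models q(a)$ for some $\mathcal A'\subseteq\mathcal A$ with at most $k$ assertions.*

**Definition 1 (FO-rewritable extension).** An *FO-rewritable extension* of $(\mathcal T,\Sigma,q)$ is a CQ $q'\supseteq q$ such that $(\mathcal T,\Sigma,q')$ is non-empty and FO-rewritable.

Non-emptiness only rules out trivial solutions. It holds automatically in all settings below.

*Example 1.* Let $\mathcal T=\{\exists r.A\sqsubseteq A,\ \exists s.B\sqsubseteq A,\ \exists r.B\sqsubseteq B\}$ and $\Sigma=\Sigma_{\mathsf{full}}$. Adding $\exists s.B$ to $A(x)$ makes the atom $A(x)$ redundant, but only moves the problem to $B$.

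In fact, no $q\ni A(x)$ is FO-rewritable. Give an individual $a$ a loop for every role name in $q$, and all concept names in $q$ except $A$ and $B$. Attach an $r$-path of length $k$ that ends in $A$ and $B$. This ABox entails $q(a)$, but no $k$ of its assertions entail $A(a)$. If $B'\sqsubseteq B$ is added to $\mathcal T$, then $A\sqcap\exists s.B'$ is an FO-rewritable extension. ⊣

## 3 Slow Inclusions and Hidden Names

Both reductions use two devices. Some CIs are made *slow*, meaning that the data can force them to depend on arbitrarily many assertions. Some concept names are *hidden*, meaning that they are of no use in a rewritable query although they may occur in the data.

**Definition 2 (Specification).** A *specification* uses one role name $r$ and disjoint finite sets of concept names called *labels*, *hidden names*, and *goal names*. One goal name is $A$. It consists of:

1. a TBox $\mathcal T_0$ over labels and hidden names, in which every left-hand side contains a hidden name;
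2. a set of *slow* CIs $K\sqsubseteq L$, with $K$ hidden and $L$ a label;
3. a TBox $\mathcal T_G$ over labels and goal names, in which every right-hand side is a goal name.

We write $\mathcal T_1$ for $\mathcal T_0$ together with the slow CIs. We require $\mathcal T_0$ to be *local*: there is a $k$ such that, whenever $\mathcal B,\mathcal T_0\models C(b)$ for a left-hand side $C$ of $\mathcal T_0$, at most $k$ assertions of $\mathcal B$ suffice for this.

A specification is compiled into a TBox $\mathcal T$. Take a fresh concept name $D$, a fresh role name $d$, and two copies $X^0,X^1$ of every hidden name $X$. Then $\mathcal T$ contains $\mathcal T_G$ and the CIs
$$\exists d.D\sqsubseteq D,\qquad D\sqsubseteq Y,\qquad X^c\sqcap D\sqsubseteq X^{1-c},\qquad K^c\sqcap D\sqsubseteq L$$
for all goal names $Y$, hidden names $X$, slow CIs $K\sqsubseteq L$, and $c\in\{0,1\}$. It also contains all *annotated versions* of the CIs in $\mathcal T_0$. In such a version, each occurrence of a hidden name on the left gets an arbitrary superscript. All occurrences on the right get the superscript of the first occurrence on the left.

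Let $\Sigma$ be $\Sigma_{\mathsf{full}}$, or $\Sigma_{\mathsf{full}}\setminus\{P\}$ for a label $P$ such that $K\sqsubseteq P\in\mathcal T_0$ for some hidden name $K$. In both cases, no OMQ $(\mathcal T,\Sigma,q)$ is empty.

A *label query* is a CQ that uses only labels and $r$. A *base ABox* uses only labels from $\Sigma$, hidden names, and $r$. For a base ABox $\mathcal B$, let $\mathcal I_{\mathcal B}$ be the canonical model of $\mathcal B$ and $\mathcal T_0$, and set
$$\mathcal B^+=\mathcal B\cup\{L(b)\mid K(b)\in\mathcal B,\ K\sqsubseteq L\in\mathcal T_1,\ L\text{ a label}\}.$$

The next two lemmas say, roughly, that the FO-rewritable extensions of $A(x)$ are the label queries that imply $A(x)$ and never need the slow CIs.

**Lemma 2.** *Let $p$ be a label query with $p,\mathcal T_G\models A(x)$. Assume that $\mathcal B,\mathcal T_1\models p(b)$ implies $\mathcal B,\mathcal T_0\models p(b)$ for all base ABoxes $\mathcal B$. Then $(\mathcal T,\Sigma,p\wedge A(x))$ is FO-rewritable.*

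**Lemma 3.** *If $(\mathcal T,\Sigma,A(x))$ has an FO-rewritable extension, then there is a connected label query $p$ with the following property. Whenever $\mathcal B$ is a base ABox and $p$ maps homomorphically to $\mathcal B^+$ with $x\mapsto b$, then $\mathcal I_{\mathcal B}\models p(b)$ and $\mathcal B,\mathcal T_0\cup\mathcal T_G\models A(b)$.*

## 4 Tree-quantified, Rooted, and Unrestricted CQs

We reduce from Post's correspondence problem (PCP) [11]. An instance consists of words $u_{i,e}\in\Gamma^+$, for indices $1\le i\le n$ and *sides* $e\in\{0,1\}$. A solution is a sequence $i_1,\dots,i_k$, $k\geq 1$, such that $u_{i_1,e}\cdots u_{i_k,e}$ does not depend on $e$. By tripling all letters, we may assume $|u_{i,e}|\ge3$. Take $\#\notin\Gamma$ and set $u_{0,0}=u_{0,1}=\#\#\#$.

The labels are:

- $S_0$ and $S_1$, for *spine nodes* of even and odd position;
- $B$, for *bridges*;
- $Z_{i,e,m}$ with $0\le i\le n$ and $e,m\in\{0,1\}$, for *sockets*;
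- $L_\gamma$ with $\gamma\in\Gamma\cup\{\#\}$, for *letters*.

Let $\mathcal Z_e$ be the set of all $Z_{i,e,m}$ with side $e$, and let $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1$. The *sorts* are the sets $\{S_0\}$, $\{S_1\}$, $\{B\}$, $\mathcal Z_0$, $\mathcal Z_1$, $\mathcal Z$, and the *letter sorts* $\{L_\gamma\}$. For $\sigma$ among the first three sorts, we write $\sigma\to\tau$ if $\tau$ is not a letter sort. For all other $\sigma$, we write $\sigma\to\tau$ if $\tau$ is a letter sort.

The hidden names are $U_\sigma$, for each sort $\sigma$, and the *certificates* $M$ and $K_{i,e,m}$. The slow CIs are $K_{i,e,m}\sqsubseteq Z_{i,e,m}$, and $M\sqsubseteq X$ for every label $X$. Let $\mathsf{All}$ be the conjunction of all concepts $\exists r.U_\sigma$. The TBox $\mathcal T_0$ contains
$$
\begin{aligned}
U_\sigma&\sqsubseteq\textstyle\bigsqcap\sigma\sqcap\bigsqcap_{\sigma\to\tau}\exists r.U_\tau &&&&(1)\\
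\exists r.M&\sqsubseteq\exists r.U_{\{S_0\}}\sqcap\exists r.U_{\{S_1\}} &&&&(2)\\
X\sqcap\exists r.M&\sqsubseteq\mathsf{All}&&\text{for $X$ a label or certificate.}&&(3)
\end{aligned}
$$
For each $K=K_{i,e,m}$ with $u_{i,e}=\gamma_1\cdots\gamma_\ell$, it further contains
$$
\begin{aligned}
\exists r^{\ell-j}.K&\sqsubseteq L_{\gamma_j}&&\text{for }1\le j\le\ell&&(4)\\
\exists r^\ell.K&\sqsubseteq\textstyle S_{1-m}\sqcap B\sqcap\bigsqcap\mathcal Z\sqcap\exists r.U_{\mathcal Z_{1-e}}&&&&(5)\\
X\sqcap\exists r^\ell.K&\sqsubseteq\mathsf{All}&&\text{for }X\in\{S_m,L_{\gamma_1},M\}.&&(6)
\end{aligned}
$$
In a canonical model of $\mathcal T_0$, hidden names hold at individuals only if asserted, and certificates hold nowhere else. A label of an individual is asserted or stems from (1), (4), or (5), whose left-hand sides contain no labels. Thus $\mathcal T_0$ is local.

For a concept $E$, define
$$\mathsf{Sock}_{i,e,m}(E)=\exists r.(B\sqcap\cdots\exists r.(B\sqcap\exists r.(Z_{i,e,m}\sqcap E))\cdots)$$
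with $|u_{i,e}|-3$ occurrences of $B$. Further define
$$\mathsf{Node}_{i,m}(E_0,E_1)=S_m\sqcap\mathsf{Sock}_{i,0,m}(E_0)\sqcap\mathsf{Sock}_{i,1,m}(E_1).$$
The goal names are $W,Y_0,Y_1,A$. For $\gamma\in\Gamma$, $1\le i\le n$, and $m\in\{0,1\}$, the TBox $\mathcal T_G$ contains
$$
\begin{gathered}
L_\#\sqsubseteq W,\qquad L_\gamma\sqcap\exists r.W\sqsubseteq W,\\
\mathsf{Node}_{0,m}(\top,\top)\sqsubseteq Y_m,\qquad \mathsf{Node}_{i,m}(\top,\top)\sqcap\exists r.Y_{1-m}\sqsubseteq Y_m,\\
\textstyle\exists r.\big(S_0\sqcap\exists r.(\bigsqcap\mathcal Z\sqcap\exists r.(L_\gamma\sqcap\exists r.W))\sqcap\exists r.Y_1\big)\sqsubseteq A.
\end{gathered}
$$

To imply $A(x)$, a query must therefore contain a word and a spine that lists a sequence of indices. Nothing in $\mathcal T_G$ relates the two. They are related by the demand for FO-rewritability.

To see how, consider the query intended for a solution $i_1,\dots,i_k$. Set $i_{k+1}=0$ and $w_{j,e}=u_{i_{j+1},e}\cdots u_{i_{k+1},e}$, so that $w_{0,0}=w_{0,1}$. Represent words by $[\varepsilon]=\top$ and $[\gamma w]=\exists r.(L_\gamma\sqcap[w])$. Let
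$$
\begin{aligned}
C_0&=\textstyle S_0\sqcap\exists r.(\bigsqcap\mathcal Z\sqcap[w_{0,0}])\sqcap\exists r.C_1,\\
C_j&=\mathsf{Node}_{i_j,\,j\bmod2}([w_{j,0}],[w_{j,1}])\sqcap\exists r.C_{j+1}\qquad(1\le j\le k+1),
\end{aligned}
$$
where the last conjunct is omitted for $j=k+1$. The intended query is
$$p(x)=r(x,x)\wedge\bigwedge_{j=0}^{k+1}(\exists r.C_j)(x).$$

Suppose that a match of $C_j$ uses a slow CI $K_{i,e,m}\sqsubseteq Z_{i,e,m}$ at a socket of the second spine node. Then (5) offers another match, which moves the first spine node onto the loop. This shift moves the rest of the spine up by one step, which is why $C_{j+1}$ must be present as a branch of its own. It also slides the word $w_{j,e}$ along the path to the certificate. By (4), that path spells $u_{i,e}$, and the rest of the word has to be found below the socket. Each shift thus checks one step of the solution on one side.

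**Proposition 1.** *If the PCP instance has a solution, then the tqCQ $p\wedge A(x)$ is an FO-rewritable extension of $(\mathcal T,\Sigma_{\mathsf{full}},A(x))$. If it has no solution, then this OMQ has no FO-rewritable extension at all.*

For the second part, we first turn an arbitrary extension into a tree with a loop, using a variant of the fork elimination from [6]. We then show that the shifts just described are unavoidable. Proposition 1 yields our main result.

**Theorem 1.** *Let $\mathcal Q$ be a class of CQs that contains all tqCQs. Given an $\mathcal{EL}$-TBox $\mathcal T$ and a concept name $A$, it is undecidable whether $(\mathcal T,\Sigma_{\mathsf{full}},A(x))$ has an FO-rewritable extension in $\mathcal Q$. This holds already for TBoxes with two role names.*

FO-rewritability of a given extension is decidable [3]. Consequently, no computable function of $\mathcal T$ bounds the size of a smallest FO-rewritable extension of $A(x)$, in the cases where one exists.

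## 5 Tree CQs

Without the loop, the shifts used above are not available. We show that a restricted signature can take their place, and that the problem is decidable for the full signature.

A *tiling system* consists of a finite set $\Theta=\Theta_0\uplus\Theta_1$, relations $H,V\subseteq\Theta^2$, and tiles $t_L,t_M,t_R\in\Theta_0$. The relation $V$ connects only tiles from different halves. A *row* is a non-empty word over $\Theta_0$ or over $\Theta_1$ in which consecutive tiles are related by $H$. The row $t_1\cdots t_n$ *follows* $s_1\cdots s_n$ if $(s_i,t_i)\in V$ for all $i$. A *solution* is an infinite sequence of rows, each following its predecessor, that starts with a row from $t_Lt_M^*t_R$.

Use the standard encoding of Turing machine configurations as rows [12], with marked borders and with halting configurations repeated forever. A solution then exists iff the machine visits only finitely many cells on the empty input, which is undecidable. In this encoding, $V$ confines the left border tiles to the first column. We may therefore assume that $\Theta\times\{t\}\subseteq H$ for every tile $t$ that begins a row of a solution.

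The labels are $P$ and the *tile labels* $L_t$, $t\in\Theta$. The hidden names are $N_0$, $N_1$, and $U_t$, $t\in\Theta$. Let $\Sigma=\Sigma_{\mathsf{full}}\setminus\{P\}$. The slow CIs are $N_m\sqsubseteq L_s$ for $s\in\Theta_{1-m}$, and $\mathcal T_0$ consists of
$$
\begin{aligned}
N_m&\sqsubseteq P&&&&(7)\\
U_t&\sqsubseteq\textstyle P\sqcap L_t\sqcap\bigsqcap_{(t,t')\in H}\exists r.U_{t'}&&&&(8)\\
N_m\sqcap\exists r.X&\sqsubseteq\textstyle\bigsqcap_{t\in\Theta}\exists r.U_t&&\text{for hidden names }X\ne N_m&&(9)\\
N_m\sqcap L_t&\sqsubseteq L_s&&\text{for }t\in\Theta_m,\ (s,t)\in V.&&(10)
\end{aligned}
$$
This TBox is local. The labels of an individual depend only on its own concept assertions, and a left-hand side of (9) needs at most three assertions. Finally, let
$$\mathcal T_G=\{L_{t_R}\sqsubseteq W,\ \ L_{t_M}\sqcap\exists r.W\sqsubseteq W,\ \ \exists r.(L_{t_L}\sqcap\exists r.W)\sqsubseteq A\}.$$

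Since $P$ cannot be asserted, data that avoids the names $U_t$ has to choose between $N_0$ and $N_1$. Under $N_m$, rows over $\Theta_{1-m}$ can be derived slowly. By (10), this is harmless if the query also contains a following row.

**Proposition 2.** *If the tiling system has a solution, then $(\mathcal T,\Sigma,A(x))$ has an FO-rewritable extension that is a tCQ. Otherwise, it has no FO-rewritable extension.*

**Theorem 2.** *It is undecidable whether an OMQ $(\mathcal T,\Sigma,A(x))$ with an $\mathcal{EL}$-TBox has an FO-rewritable extension that is a tCQ. This holds even if $\mathcal T$ uses two role names and $\Sigma$ lacks only one concept name.*

In this reduction, one branch of the query supports another although it does not imply it under $\mathcal T$. With the full signature, the data can contain the supporting branch verbatim. Branches of an irredundant tree can then interact only through the subconcepts of $\mathcal T$ that they entail. This leads to a finite abstraction of subtrees.

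**Theorem 3.** *Given an $\mathcal{EL}$-TBox $\mathcal T$ and a tCQ $q$, it is decidable in 2ExpTime whether $(\mathcal T,\Sigma_{\mathsf{full}},q)$ has an FO-rewritable extension that is a tCQ.*

## 6 Conclusion

FO-rewritability of a given CQ under an $\mathcal{EL}$-TBox is decidable, but the existence of an FO-rewritable extension is not. A tool that proposes extensions thus has to give up completeness or termination, or restrict the search. It can, for example, bound the number of added atoms or work in the setting of Theorem 3. We leave open whether the bound in that theorem is tight. It would also be interesting to identify natural classes of TBoxes for which small extensions always suffice.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 2.** Since $\mathcal T_G\subseteq\mathcal T$, the queries $p$ and $p\wedge A(x)$ have the same answers under $\mathcal T$. We verify the condition of Lemma 1 for $p$.

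Let $\mathcal A$ be a $\Sigma$-ABox with $\mathcal A,\mathcal T\models p(a)$. Obtain the base ABox $\mathcal B$ by keeping the assertions for $r$, labels, and names $X^c$, and erasing the superscripts. Any model of $\mathcal B$ and $\mathcal T_1$ becomes a model of $\mathcal A$ and $\mathcal T$ if we keep $r$ and the labels, interpret both $X^0$ and $X^1$ as $X$, and make all other symbols total. Hence $\mathcal B,\mathcal T_1\models p(a)$, and so $\mathcal B,\mathcal T_0\models p(a)$.

A match of $p$ in $\mathcal I_{\mathcal B}$ meets at most $|\mathsf{var}(p)|$ individuals and their attached trees. The concept names of an individual and its tree are determined by its concept assertions and the left-hand sides that it satisfies. By locality, $\mathcal B',\mathcal T_0\models p(a)$ for some $\mathcal B'\subseteq\mathcal B$ whose size is bounded independently of $\mathcal A$.

Let $\mathcal A'\subseteq\mathcal A$ contain one preimage of each assertion in $\mathcal B'$. A model of $\mathcal A'$ and $\mathcal T$ becomes a model of $\mathcal B'$ and $\mathcal T_0$ if we interpret $X$ as $X^0\cup X^1$, because $\mathcal T$ contains every annotation of every left-hand side. Thus $\mathcal A',\mathcal T\models p(a)$. ∎

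**Proof of Lemma 3.** Let $q$ be an FO-rewritable extension, with bound $k$ from Lemma 1. Let $q_x$ be the restriction of $q$ to the variables connected to $x$ by an undirected path of $r$-atoms. Let $p$ consist of the $r$-atoms and label atoms of $q_x$.

Take a base ABox $\mathcal B$, a homomorphism $h$ from $p$ to $\mathcal B^+$ with $h(x)=b$, and $c\in\{0,1\}$. Assume for now:

$(*)$ if $X^0(y)\in q_x$ or $X^1(y)\in q_x$, then $X(h(y))\in\mathcal B$.

Build a $\Sigma$-ABox $\mathcal A$ as follows.

1. Take $\mathcal B$ and give all hidden names the superscript $c$.
2. Add an individual $o$ with $r(o,o)$ and with all concept names from $\Sigma\setminus\{D\}$ that occur in $\mathcal T$. Call the individuals introduced so far *old*.
3. Assert each concept name that occurs in $q$ but not in $\mathcal T$ for all old individuals. Assert each role name of $q$ other than $r$ for all pairs of old individuals.
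4. Attach to every old individual a fresh $d$-path of length $k$, and assert $D$ at its end.

Under $\mathcal T$, all old individuals satisfy $D$. They therefore satisfy all goal names, both copies of their hidden names, and their labels from $\mathcal B^+$. Moreover, $o$ satisfies all concept names in $q$. Extending $h$ by sending all remaining variables to $o$ shows that $\mathcal A,\mathcal T\models q(b)$. Choose $\mathcal A'\subseteq\mathcal A$ with at most $k$ assertions and $\mathcal A',\mathcal T\models q(b)$.

Let $\mathcal I$ be the canonical model of $\mathcal B$ and $\mathcal T_0\cup\mathcal T_G$. It is $\mathcal I_{\mathcal B}$ with goal names added. Define $\mathcal J$ by adding $o$ and the path individuals as new elements, and interpreting symbols as follows.

- On the domain of $\mathcal I$, keep $r$, the labels, and the goal names. Interpret $X^c$ as $X^{\mathcal I}$ and $X^{1-c}$ as empty.
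- Give each new element an $r$-loop and all concept names of $\mathcal T$ except $D$.
- Make concept names outside $\mathcal T$ total. Interpret role names other than $r$ as in $\mathcal A'$.
- Let $D$ hold exactly where a $D$-assertion is reachable along $d$-assertions of $\mathcal A'$.

Each path from Step 4 comprises $k+1$ assertions, so $D$ holds nowhere in the domain of $\mathcal I$. There, an annotated left-hand side can hold only if all its superscripts are $c$. The new elements satisfy all right-hand sides other than $D$. Hence $\mathcal J$ is a model of $\mathcal A'$ and $\mathcal T$, and $\mathcal J\models q(b)$.

No $r$-edge connects the domain of $\mathcal I$ with a new element, so the match sends $q_x$ into that domain. It follows that $\mathcal I\models p(b)\wedge A(b)$ and that no name $X^{1-c}$ occurs in $q_x$.

It remains to remove the assumption $(*)$. Apply the argument, for both values of $c$, to the base ABox with one individual and all possible assertions. For this ABox, $h$ exists and $(*)$ holds. We conclude that $q_x$ contains no copy of a hidden name. Thus $(*)$ holds vacuously for every $\mathcal B$. ∎

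## B Proofs for Section 4

**Proof of Proposition 1, first part.** By construction, $p,\mathcal T_G\models A(x)$. We verify the other hypothesis of Lemma 2.

Assume $\mathcal B,\mathcal T_1\models p(b)$ and let $\mathcal I$ be a model of $\mathcal B$ and $\mathcal T_0$. Obtain $\mathcal I^+$ by adding the labels required by the slow CIs. Among the left-hand sides of $\mathcal T_0$, only those of (3) and (6) contain labels. An element that gains a label has a certificate, and one that gains $S_m$ or $L_\gamma$ has $M$. These cases are already covered by (3) and (6), respectively. So $\mathcal I^+$ is a model of $\mathcal T_1$, and $\mathcal I^+\models p(b)$. In particular, $(b,b)\in r^{\mathcal I}$.

Suppose that $b\notin(\exists r.C_j)^{\mathcal I}$ for some $j$, and take the largest such $j$. View $\exists r.C_j$ as a tree with root $v_0$, whose only child is $v_1$. A *match* is a homomorphism from this tree to $\mathcal I^+$ with $v_0\mapsto b$. At least one match exists.

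*Claim.* For every match $h$, there is a path $v_0,v_1,\dots,v_t$ to a socket with a label $Z_{i,e,m}$ such that $h(v_t)\in K_{i,e,m}^{\mathcal I}\setminus Z_{i,e,m}^{\mathcal I}$ and none of $h(v_0),\dots,h(v_{t-1})$ is in $\mathsf{All}^{\mathcal I}$.

Call a node $v\neq v_0$ *good* if the image of its parent satisfies $\exists r.F_v$ in $\mathcal I$, where $F_v$ is the subtree at $v$. The nodes of $C_j$ can be assigned sorts that contain their labels and respect $\to$. By (1), $v$ is therefore good whenever the image of its parent is in $\mathsf{All}^{\mathcal I}$.

The node $v_1$ is not good. Choose a path $v_1,\dots,v_t$ of nodes that are not good, such that all children of $v_t$ are good. Then none of $h(v_0),\dots,h(v_{t-1})$ is in $\mathsf{All}^{\mathcal I}$, and $h(v_t)$ lacks some label of $v_t$ in $\mathcal I$.

We have $h(v_t)\notin M^{\mathcal I}$. For $t=1$, this follows from (2). For $t>1$, it follows from (3), since $h(v_{t-1})$ has a label in $\mathcal I^+$ and thus a label or certificate in $\mathcal I$. The missing label was therefore added because of some $K_{i,e,m}$. This proves the claim.

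Fix a match $h$ and a path as in the claim. Let $K=K_{i,e,m}$ and $\ell=|u_{i,e}|$.

If $t<\ell$, then the loop makes $b$ satisfy both $\exists r^{\ell-1}.K$ and $\exists r^\ell.K$. By (4) and (6), $b\in\mathsf{All}^{\mathcal I}$, a contradiction. This excludes the sockets of the spine node $v_1$, for which $t=\ell-1$ or $t=2$. So $v_t$ is a socket of a later spine node. That node is $v_{t-\ell+2}$ and has label $S_m$.

If $t>\ell$, then $v_{t-\ell}$ is also a spine node with label $S_m$. Its image satisfies $S_m$ or $M$ in $\mathcal I$, and hence $\mathsf{All}$ by (6). This is again a contradiction.

Thus $t=\ell$, $j\le k$, $i=i_{j+1}$, and $m=(j+1)\bmod 2$. In particular, (5) applies at $b$. Define a new match as follows.

- Send $v_1$, its bridges, and its socket for side $e$ to $b$. For $j=0$, take the only socket.
- The word below this socket is $u_{i,e}w_{j+1,e}$. Send its first $\ell$ letters to $h(v_1),\dots,h(v_\ell)$, which is possible by (4). Send the others to the $h$-images of the letters below $v_\ell$.
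- For $j>0$, map the other socket of $v_1$ and its word homomorphically into $\mathcal I$, using $b\in(\exists r.U_{\mathcal Z_{1-e}})^{\mathcal I}$.
- Map $C_{j+1}$ homomorphically into $\mathcal I$, using the maximality of $j$.

Under this match, the image of every socket has all labels of that socket in $\mathcal I$. This contradicts the claim. Hence $\mathcal I\models p(b)$. ∎

For the second part, assume that an FO-rewritable extension exists, and let $p$ now be the query from Lemma 3.

A *looped tree* is a possibly infinite directed $r$-tree with an additional $r$-loop at the root. We do not count the root among its own children. Homomorphisms between looped trees are required to preserve the root.

Add $r(x,x)$ to $p$, and exhaustively identify $y$ and $y'$ whenever there are atoms $r(y,z)$ and $r(y',z)$. The result is connected, each variable has at most one predecessor, and $x$ is its own predecessor. It is therefore a looped tree. Predecessors in looped trees are unique, so every homomorphism from $p$ to a looped tree that takes $x$ to the root factors through this quotient.

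Next, repeatedly delete a subtree that maps homomorphically, top node to top node, into the subtree of a sibling. Call the final result $\mathcal C$. Then $p$ maps to $\mathcal C$. If a base ABox $\mathcal B$ is a looped tree, then so is $\mathcal I_{\mathcal B}$. Lemma 3 thus gives:

$(\dagger)$ if the base ABox $\mathcal B$ is a looped tree and $\mathcal C$ maps to $\mathcal B^+$, then $\mathcal C$ maps to $\mathcal I_{\mathcal B}$.

No CI of $\mathcal T_0$ applies in $\mathcal C$. Lemma 3 with $\mathcal B=\mathcal C$ therefore also gives $\mathcal C,\mathcal T_G\models A(x)$.

**Lemma 4.** *The following hold in $\mathcal C$.*

1. *The root has no label.*
2. *A node labelled $S_0$, $S_1$, or $B$ has no child with a letter. A node with one of these labels or with a label from $\mathcal Z$ has no letter itself.*
3. *The label set of a child of the root is contained in $\{S_0\}$ or in $\{S_1\}$.*

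*Proof.* Apply $(\dagger)$ to $\mathcal B=\{r(b,b),M(b)\}$. In $\mathcal I_{\mathcal B}$, the root has no label. The label sets of all other elements are sorts, and edges between them respect $\to$. This gives Points 1 and 2.

For Point 3, obtain $\mathcal B$ from $\mathcal C$ by replacing the labels of each child of the root with $M$. By Point 1, the only CI that can apply at an individual is (2), at the root. So every labelled successor of the root in $\mathcal I_{\mathcal B}$ has label set $\{S_0\}$ or $\{S_1\}$. Now apply $(\dagger)$. ∎

A node $v$ of $\mathcal C$ *stores* a word $w$ *on side $e$* if some downward path from $v$ continues with zero or more nodes labelled $B$, then a node with a label from $\mathcal Z_e$, and then $|w|$ nodes whose letters spell $w$.

**Lemma 5.** *Let $v_1$ be a child of the root that has label $S_{1-m}$ and stores $w\in\Gamma^*\#$ on side $e$. Let $v_2$ be a child of $v_1$ that satisfies $S_m\sqcap\mathsf{Sock}_{i,e,m}(\top)$. Then:*

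1. *the subtree at $v_2$ maps homomorphically, top node to top node, into the subtree at some child of the root;*
2. *$w$ is a prefix of $u_{i,e}$, or $w=u_{i,e}w'$ and $v_2$ stores $w'$ on side $e$.*

*Proof.* Let $u_{i,e}=\gamma_1\cdots\gamma_\ell$. There is a path $v_1,\dots,v_\ell$ on which $v_3,\dots,v_{\ell-1}$ have label $B$ and $v_\ell$ has label $Z_{i,e,m}$. Obtain $\mathcal B$ from $\mathcal C$ by replacing $Z_{i,e,m}(v_\ell)$ with $K_{i,e,m}(v_\ell)$.

In the chase of $\mathcal B$, CI (4) adds $L_{\gamma_j}$ at $v_j$, for $1\le j\le\ell$. CI (5) applies only at the root. It adds $S_{1-m}$, $B$, the labels from $\mathcal Z$, and a fresh successor. By (1), that successor is the top of a tree and has label set $\mathcal Z_{1-e}$. Nothing else happens: $M$ does not occur, and by Lemma 4 the root has neither $S_m$ nor a letter. By $(\dagger)$, there is a homomorphism $h$ from $\mathcal C$ to $\mathcal I_{\mathcal B}$.

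We first show that $h(v_1)$ is the root. Otherwise it is a child of the root in $\mathcal C$, since the fresh successor lacks $S_{1-m}$. We have $h(v_\ell)\ne v_\ell$ because $v_\ell$ has lost a label. For the least $j$ with $h(v_j)\ne v_j$, the node $h(v_j)$ is then a sibling of $v_j$. Its subtree is the same in $\mathcal I_{\mathcal B}$ as in $\mathcal C$. So the subtree at $v_j$ could have been deleted, a contradiction.

It follows that $h(v_2)$ is a successor of the root with label $S_m$. It is not the root or the fresh successor, and by Lemma 4 it is not $v_1$. So it is another child of the root, whose subtree is unchanged. This gives Point 1.

Now consider the path that stores $w$. Among the successors of the root in $\mathcal I_{\mathcal B}$, only the root itself has $B$ or a label from $\mathcal Z_e$. Hence $h$ sends the bridges and the socket of this path to the root.

By Lemma 4, the only successor of the root with a letter is $v_1$. For $j<\ell$, the only successor of $v_j$ with a letter is $v_{j+1}$. Moreover, the only letter of $v_j$ is $L_{\gamma_j}$. Thus $w$ and $u_{i,e}$ agree on their common length. Any remaining letters of $w$ are sent to a path below $v_\ell$, where $\mathcal I_{\mathcal B}$ and $\mathcal C$ coincide. This gives Point 2. ∎

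**Proof of Proposition 1, second part.** Unfold the derivation of $A(x)$ from $\mathcal C$ and $\mathcal T_G$. We obtain a word $w\in\Gamma^+$, indices $i_1,\dots,i_k\ge1$ and $i_{k+1}=0$, and a successor of the root that stores $w\#$ on both sides and satisfies $S_0\sqcap\exists r.E_1$. Here
$$E_j=\mathsf{Node}_{i_j,\,j\bmod2}(\top,\top)\sqcap\exists r.E_{j+1},$$
with the last conjunct omitted for $j=k+1$. By Lemma 4, this successor is a child of the root.

We show by induction on $j\le k$ that some child of the root satisfies $S_{j\bmod2}\sqcap\exists r.E_{j+1}$ and stores, on each side $e$, a word $z_{j,e}\in\Gamma^*\#$ with
$$w\#=u_{i_1,e}\cdots u_{i_j,e}\,z_{j,e}.$$
The case $j=0$ was just established. Let $v_1$ be such a child for $j<k$, and let $v_2$ be a child of $v_1$ that satisfies $E_{j+1}$. Apply Lemma 5 to $v_1$ and $v_2$ for both sides. Since $\#$ does not occur in $u_{i_{j+1},e}$, Point 2 gives $z_{j,e}=u_{i_{j+1},e}z_{j+1,e}$, where $v_2$ stores $z_{j+1,e}$ on side $e$. Point 1 transfers these properties of $v_2$, and the concept $E_{j+1}$, to a child of the root.

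Finally, apply Lemma 5 for $j=k$. Since $u_{0,e}=\#\#\#$, the word $z_{k,e}$ begins with $\#$ and thus equals $\#$. So $w=u_{i_1,e}\cdots u_{i_k,e}$ for both $e$. As $w$ is non-empty, $k\ge1$ and we have found a solution. ∎

## C Proofs for Section 5

**Proof of Proposition 2.** Assume that there is a solution, and let $R$ be the finite set of its rows. Every row in $R$ is followed by a row in $R$. Set $\langle\varepsilon\rangle=\top$ and $\langle tu\rangle=\exists r.(P\sqcap L_t\sqcap\langle u\rangle)$. Let $p$ be the tCQ
$$\textstyle P\sqcap\bigsqcap_{u\in R}\langle u\rangle.$$
Then $p,\mathcal T_G\models A(x)$. We verify the other hypothesis of Lemma 2.

Let $\mathcal B$ be a base ABox, and let $\mathcal I_0$ and $\mathcal I_1$ be its canonical models with $\mathcal T_0$ and $\mathcal T_1$. They differ only in tile labels. Since $P\notin\Sigma$, every element in $P$ has a hidden name. An element outside $N_{1-m}$ has the same labels $L_t$, $t\in\Theta_m$, in both models, because neither (10) nor a slow CI can add such a label to it.

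Assume $\mathcal I_1\models p(b)$ and let $u\in R$. We have to show $b\in\langle u\rangle^{\mathcal I_0}$. If $b$ satisfies some $U_t$, this follows from (8) and our assumption on $H$. Otherwise, $b$ satisfies some $N_m$. Let $v=u$ if $u$ is over $\Theta_m$, and otherwise let $v\in R$ follow $u$. In both cases, $v=t_1\cdots t_n$ is over $\Theta_m$.

Take a path $b=b_0,\dots,b_n$ that witnesses $\langle v\rangle$ in $\mathcal I_1$. Let $j$ be least such that $b_j$ satisfies the right-hand side of (9), and let $j=n$ if there is no such element. By induction, $b_1,\dots,b_j$ have $N_m$ as their only hidden name: each has some hidden name, and (9) at its predecessor excludes all others.

Hence $b_i\in L_{t_i}^{\mathcal I_0}$ for $1\le i\le j$. Using (10) if $u\ne v$, these elements carry the first $j$ tiles of $u$ in $\mathcal I_0$. By (8), any remaining tiles are found below $b_j$. Thus $b\in\langle u\rangle^{\mathcal I_0}$.

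Conversely, assume that an FO-rewritable extension exists, and take $p$ from Lemma 3. First use $\mathcal B=\{r(b,b),N_0(b),N_1(b)\}$. In $\mathcal B^+$, the individual $b$ has all labels. In $\mathcal I_{\mathcal B}$, it has no tile label, every other element has exactly one, and edges between those elements respect $H$. Consequently, $L_t(y),r(y,z),L_{t'}(z)\in p$ implies $(t,t')\in H$.

Next, obtain $\mathcal B_m$ from $p$ by deleting all atoms for $P$ and for $L_s$, $s\in\Theta_{1-m}$, and asserting $N_m$ everywhere. The identity maps $p$ to $\mathcal B_m^+$. The model $\mathcal I_{\mathcal B_m}$ has no fresh elements, and its labels for $\Theta_m$ are those in $p$. For $s\in\Theta_{1-m}$, it has $L_s$ at $y$ only if $L_t(y)\in p$ for some $(s,t)\in V$.

Say that a row *occurs* if it is spelled along a directed walk in $p$. Since $\mathcal B_0,\mathcal T_0\cup\mathcal T_G\models A(x)$, a row from $t_Lt_M^*t_R$ occurs. If a row over $\Theta_{1-m}$ occurs, then the homomorphism from $p$ to $\mathcal I_{\mathcal B_m}$ shows that a row following it occurs as well. Iterating yields a solution. ∎

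We now prepare the proof of Theorem 3. Fix $\mathcal T$ and $q$, and write $E\sqsubseteq_{\mathcal T}F$ for $\mathcal T\models E\sqsubseteq F$. Let $\mathsf{sub}$ be the set of subconcepts of $\mathcal T$ and $q$. The *type* of a concept $E$ is $\mathsf{tp}(E)=\{F\in\mathsf{sub}\mid E\sqsubseteq_{\mathcal T}F\}$. A type *covers* $\exists r.S$ if it contains some $\exists r.F$ with $F\sqsubseteq_{\mathcal T}S$.

We use two standard consequences of the canonical model construction, see [9]. Let $E=\bigsqcap L\sqcap\bigsqcap_i\exists r_i.E_i$, with $L$ a set of concept names.

- **(a)** $\mathsf{tp}(E)$ is the type of the conjunction of $L\cap\mathsf{sub}$ and all $\exists r_i.F\in\mathsf{sub}$ with $F\in\mathsf{tp}(E_i)$. In particular, a non-empty conjunction of concepts of type $t$ has type $t$.
- **(b)** $E\sqsubseteq_{\mathcal T}\exists r.S$ iff $\mathsf{tp}(E)$ covers $\exists r.S$, or $r_i=r$ and $E_i\sqsubseteq_{\mathcal T}S$ for some $i$. For a concept name $X\notin\mathsf{sub}$, we have $E\sqsubseteq_{\mathcal T}X$ iff $X\in L$.

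A *$0$-pair* is a pair of concepts $(E,E')$ with $E\sqsubseteq_{\mathcal T}E'$. A *$(k+1)$-pair* has the form
$$\textstyle\big(\bigsqcap L\sqcap\bigsqcap_i\exists r_i.E_i,\ \ \bigsqcap L\sqcap\bigsqcap_i\exists r_i.E_i'\big),$$
where all $(E_i,E_i')$ are $k$-pairs. Every $(k+1)$-pair is a $k$-pair, and $k$-pairs are closed under componentwise conjunction. The *kind* of $(E,E')$ is $(\mathsf{tp}(E),\mathsf{tp}(E'))$.

For a concept $S$, we define three sets of kinds. A kind belongs to the set if, for every $k$, some $k$-pair $(E,E')$ of that kind meets the stated condition:

- $\mathsf{Sat}(S)$: $E\sqsubseteq_{\mathcal T}S$;
- $\mathsf{Av}(S)$: $E'\not\sqsubseteq_{\mathcal T}S$;
- $\mathsf{Bad}(S)$: both conditions.

There are finitely many kinds. So when $k$ is sufficiently large for $S$, a single such $k$-pair already witnesses membership. Let $\Pi=\mathsf{Sat}(\top)$.

**Lemma 6.** *$(\mathcal T,\Sigma_{\mathsf{full}},S)$ is FO-rewritable iff $\mathsf{Bad}(S)=\emptyset$.*

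*Proof.* Let $E|_k$ be $E$ cut off at depth $k$. As in [3,4], FO-rewritability is equivalent to the existence of a $k$ such that $E\sqsubseteq_{\mathcal T}S$ implies $E|_k\sqsubseteq_{\mathcal T}S$ for all $E$. Necessity follows from Lemma 1, since only assertions reachable from the root matter. For sufficiency, unravelling and compactness show that every answer satisfies, in the ABox, some $E\sqsubseteq_{\mathcal T}S$ over the symbols of $\mathcal T$ and $S$. Up to equivalence there are finitely many such $E|_k$, and their disjunction is a rewriting.

It remains to note that $(E,E|_k)$ is a $k$-pair, and that $E'\sqsubseteq_{\mathcal T}E|_k$ for every $(k+1)$-pair $(E,E')$. ∎

A kind $(s,s')$ *$r$-fits* $(t,t')$ if, for all $\exists r.F\in\mathsf{sub}$, $F\in s$ implies $\exists r.F\in t$ and $F\in s'$ implies $\exists r.F\in t'$. For a set $\Omega$ of kinds, let $\mathsf{up}_{r,S}(\Omega)$ consist of all $(t,t')\in\Pi$ such that $t$ covers $\exists r.S$ or some kind in $\Omega$ $r$-fits $(t,t')$.

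**Lemma 7.**

1. *$\mathsf{Sat}(S_1\sqcap S_2)=\mathsf{Sat}(S_1)\cap\mathsf{Sat}(S_2)$ and $\mathsf{Av}(S_1\sqcap S_2)=\mathsf{Av}(S_1)\cup\mathsf{Av}(S_2)$.*
2. *$(t,t')\in\mathsf{Av}(\exists r.S)$ iff $t'$ does not cover $\exists r.S$ and $(t,t')$ arises by (a) from a set of concept names, $r$-successors with kinds in $\mathsf{Av}(S)$, and successors for other roles with kinds in $\Pi$.*
3. *$\mathsf{Sat}(\exists r.S)=\mathsf{up}_{r,S}(\mathsf{Sat}(S))$ and $\mathsf{Bad}(\exists r.S)=\mathsf{Av}(\exists r.S)\cap\mathsf{up}_{r,S}(\mathsf{Bad}(S))$.*

*Proof.* In Point 1, the only non-trivial inclusion follows by conjoining two pairs of the same kind and using (a). Point 2 and the inclusions "$\subseteq$" in Point 3 follow from (a) and (b), applied to $(k+1)$-pairs with $k$ large.

For "$\supseteq$" in Point 3, take a $(k+1)$-pair $(E,E')$ of the given kind $(t,t')$. In the case of $\mathsf{Bad}$, choose it with $E'\not\sqsubseteq_{\mathcal T}\exists r.S$. If $t$ covers $\exists r.S$, we are done. Otherwise, take a $k$-pair $(E_1,E_1')$ that witnesses the fitting kind, and conjoin $(\exists r.E_1,\exists r.E_1')$. By (a), the kind remains $(t,t')$. The first component now implies $\exists r.S$. In the case of $\mathsf{Bad}$, the second still does not, by (b). ∎

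The set $\mathsf{Bad}$ need not be compositional for conjunctions, because one conjunct can make another redundant. We therefore approximate it. Let $\mathsf{Bad}^*$ agree with $\mathsf{Bad}$ on $\top$ and on concept names, and set
$$
\begin{aligned}
\mathsf{Bad}^*(S_1\sqcap S_2)&=\mathsf{Sat}(S_1\sqcap S_2)\cap(\mathsf{Bad}^*(S_1)\cup\mathsf{Bad}^*(S_2)),\\
\mathsf{Bad}^*(\exists r.S)&=\mathsf{Av}(\exists r.S)\cap\mathsf{up}_{r,S}(\mathsf{Bad}^*(S)).
\end{aligned}
$$
A concept is *reduced* if at no node of its tree there are two conjuncts $F,F'$ with $F\sqsubseteq_{\mathcal T}F'$. Deleting conjuncts turns every concept into a reduced one that is equivalent under $\mathcal T$.

**Lemma 8.** *$\mathsf{Bad}(S)\subseteq\mathsf{Bad}^*(S)$, with equality if $S$ is reduced.*

*Proof.* A witness for $\mathsf{Bad}(S_1\sqcap S_2)$ is a witness for $\mathsf{Bad}(S_1)$ or for $\mathsf{Bad}(S_2)$. Together with Lemma 7, this gives the inclusion by induction.

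For equality, the only case of the induction not settled by the definition or by Lemma 7 is a reduced conjunction $S=F_1\sqcap\dots\sqcap F_n$ of concept names and existential restrictions. Let $\kappa\in\mathsf{Bad}^*(S)$. Then $\kappa\in\mathsf{Sat}(F_j)$ for all $j$. By the induction hypothesis, $J=\{j\mid\kappa\in\mathsf{Bad}(F_j)\}$ is non-empty.

Let $k$ be large. For each $j$, choose a $k$-pair $(E_j,E_j')$ of kind $\kappa$ with $E_j\sqsubseteq_{\mathcal T}F_j$. For $j\in J$, choose it with $E_j'\not\sqsubseteq_{\mathcal T}F_j$. For $j\notin J$, we necessarily have $E_j'\sqsubseteq_{\mathcal T}F_j$.

Go through $J$ in increasing order, and select $j$ unless $E_l\sqsubseteq_{\mathcal T}F_j$ for a previously selected $l$. Let $J_0$ be the set of selected indices and $j^*$ its maximum. Define the $k$-pair
$$\textstyle E=\bigsqcap_{l\in J_0}E_l\sqcap\bigsqcap_{l\notin J}F_l,\qquad E'=\bigsqcap_{l\in J_0}E_l'\sqcap\bigsqcap_{l\notin J}F_l.$$
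This is where the full signature is used: the conjuncts $F_l$ themselves serve as data.

We have $\bigsqcap_{l\le n}E_l\sqsubseteq_{\mathcal T}E\sqsubseteq_{\mathcal T}E_{j^*}$, and likewise for the primed concepts. By (a), the pair has kind $\kappa$. By construction, $E\sqsubseteq_{\mathcal T}S$.

None of the concepts conjoined in $E'$ implies $F_{j^*}$ under $\mathcal T$:

- for $E'_{j^*}$, this holds by its choice;
- for $E_l'$ with $l\in J_0\setminus\{j^*\}$, it holds because $E_l\sqsubseteq_{\mathcal T}E_l'$ and $j^*$ was selected;
- for $F_l$ with $l\notin J$, it holds because $S$ is reduced.

Since also $\mathsf{tp}(E')=\mathsf{tp}(E'_{j^*})$, (b) gives $E'\not\sqsubseteq_{\mathcal T}F_{j^*}$. Thus $\kappa\in\mathsf{Bad}(S)$. ∎

**Proof of Theorem 3.** An FO-rewritable tCQ extension of $q$ exists iff there is a concept $S$ with $S\sqsubseteq_{\mathcal T}q$ and $\mathsf{Bad}^*(S)=\emptyset$. For "only if", take a reduced equivalent of the extension and apply Lemmas 6 and 8. For "if", the same lemmas show that $S$ is FO-rewritable, and $S\sqcap q$ is an extension of $q$ that is equivalent to $S$ under $\mathcal T$.

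Call $(\mathsf{Sat}(S),\mathsf{Av}(S),\mathsf{Bad}^*(S))$ the *profile* of $S$. Since $(F,F)$ is a $k$-pair for all $F$ and $k$, we have:

- $S\sqsubseteq_{\mathcal T}q$ iff $q\in t$ for all $(t,t')\in\mathsf{Sat}(S)$;
- for $F\in\mathsf{sub}$, $F\sqsubseteq_{\mathcal T}S$ iff $(\mathsf{tp}(F),\mathsf{tp}(F))\notin\mathsf{Av}(S)$.

So the profile determines whether $S$ is as required, and also which types cover $\exists r.S$. By Lemma 7, the profiles of $S_1\sqcap S_2$ and $\exists r.S$ can be computed from those of their parts.

It remains to treat the base cases. The kinds of $0$-pairs are the pairs of types $(t,t')$ with $t'\subseteq t$. The kinds of $(k+1)$-pairs are obtained from those of $k$-pairs by (a). This decreasing sequence reaches $\Pi$ after at most exponentially many steps.

The profile of $\top$ is $(\Pi,\emptyset,\emptyset)$, and that of a concept name outside $\mathsf{sub}$ is $(\Pi,\Pi,\emptyset)$. For a concept name $X\in\mathsf{sub}$, the three sets consist of the kinds $(t,t')\in\Pi$ with $X\in t$, with $X\notin t'$, and with both. All role names that do not occur in $\mathsf{sub}$ induce the same operation on profiles.

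There are exponentially many kinds and thus doubly exponentially many profiles. Each operation can be carried out in doubly exponential time, by enumerating sets of concept names and sets of successor kinds for each role name. We close the base profiles under the operations and test whether one of the resulting profiles is as required. This takes doubly exponential time. ∎
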